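\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]

\newcommand{\minecc}{\textsc{MinECC}}
\newcommand{\vc}{\textsc{Vertex Cover}}
\newcommand{\lpvc}{\mathrm{LP}_{\mathrm{VC}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\title{A Simpler Combinatorial $(2-2/k)$-Approximation for\\ Edge-Colored Clustering in Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Edge-colored clustering asks for a coloring of the nodes of a hypergraph that agrees as well as possible with given colors on its edges. Han and Veldt recently showed that with $k$ colors, one minimum $s$-$t$ cut gives a $(2-2/k)$-approximation. We give a short, self-contained proof of this theorem that uses neither vertex covers nor linear programs. We represent the colors by sets, none of which contains another, and split equality of sets into two inclusions that are paid for separately. The resulting runtime is almost linear in the size of the hypergraph for every $k$.
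\end{abstract}

\section{Introduction}
Data about group interactions often records both who took part in an interaction and what kind of interaction it was. A paper has authors and a venue, and a recipe has ingredients and a cuisine. Such data forms a hypergraph with colored edges, and it is natural to cluster the nodes by the kind of interaction they mostly join. Minimum edge-colored clustering (\minecc{})~\cite{amburg} makes this precise. Each node must receive one of the $k$ colors, and we pay for every edge that has a node whose color differs from the edge's own. The problem is NP-hard for $k \geq 3$, and large inputs call for approximation algorithms that do not need a general linear programming (LP) solver.

\textbf{Related work.}
Angel et al.~\cite{angel} introduced the problem for graphs. Amburg et al.~\cite{amburg} studied it in hypergraphs and solved the two-color case by a minimum $s$-$t$ cut. For edges of size at most $r$, Veldt~\cite{veldt} obtained the factor $\min\{2-2/k,\, 2-2/(r+1)\}$ by LP rounding, and the factor $2$ combinatorially. Han and Veldt~\cite{hanveldt} then gave a combinatorial $(2-2/k)$-approximation. On a hypergraph $(V,E)$ of size $\mu = \sum_{e\in E}|e|$, fast maximum flow algorithms give it a runtime of
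\begin{equation}
\label{eq:old}
(\mu + k^2|V|)^{1+o(1)} \qquad\text{or}\qquad \tilde{O}\big(\mu + k^2|V| + (|E|+k|V|)^{1.5}\big).
\end{equation}
Their proof reduces \minecc{} to \vc{}, invokes the half-integrality of the vertex cover LP~\cite{nt}, and rounds that LP as Hochbaum does~\cite{hochbaum}. Because the LP can have quadratically many constraints, they prove it equivalent to a binary program with constraints for pairs of colors, which they in turn translate into a cut problem. We know of no simpler proof. Sairam et al.~\cite{sairam} have since obtained the same factor for a generalization with node deletions, but their algorithm solves an LP.

\textbf{Our contributions.}
We give a direct proof of the theorem of Han and Veldt. We name each color by a set, so that no name contains another, and allow each node to be labeled by an \emph{arbitrary} set. An edge asks that the labels of its nodes contain the name of its color, and separately that they be contained in it. The cheapest labeling is a minimum cut. Nodes labeled by the name of a color take that color, and all remaining nodes share one default color.

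Every labeling is allowed and the output is a node coloring, so there is no feasibility to check. The argument never compares two edges, and the network has no gadget for conflicting colors. This removes the reduction to \vc{}, the half-integrality theorem, both mathematical programs, and the proof of their equivalence. Since names need only $O(\log k)$ symbols, the runtimes in~\eqref{eq:old} also improve to $\mu^{1+o(1)}$ and $\tilde{O}(\mu + (|E|+|V|)^{1.5})$. Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:compare}, which is not needed for it, recovers the LP result of~\cite{hanveldt} and shows how to make the network linear in size.

Several ingredients are borrowed. The choice of default color is Hochbaum's idea of sparing the heaviest color class~\cite{hochbaum}. Two charges per edge also appear in~\cite{hanveldt}, and go back to the bipartite doubling of Nemhauser and Trotter~\cite{nt}. Our cut gadgets are the two-color gadgets of Amburg et al.~\cite{amburg}; see also Kohli et al.~\cite{kohli}. Enlarging the set of labels until a problem becomes tractable is the viewpoint of Iwata et al.~\cite{iwata}. Hamarneh~\cite{hamarneh} encoded labels in binary to obtain a single-cut heuristic for labeling problems, and the use of incomparable sets to certify that two values differ is classical~\cite{decaen}. What we add is the relaxation by two inclusions, which lets the two-color gadgets handle $k$ colors.

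\section{Preliminaries}
\label{sec:prelim}
The input is a hypergraph $H = (V,E,C,\ell)$ with colors $C = [k]$, $k \geq 2$, an edge coloring $\ell\colon E \to C$, and edge weights $w(e) \geq 0$. We write $E_i$ for the edges of color $i$, and $w(A)$ for the total weight of $A \subseteq E$. A coloring $\lambda\colon V \to C$ \emph{satisfies} $e$ if $\lambda(u) = \ell(e)$ for all $u \in e$. The weight of the unsatisfied edges is $\cost(\lambda)$, and $\OPT$ is the minimum cost of a coloring. Isolated nodes, empty edges, and unused colors can be discarded, so we assume that $|V|$, $|E|$, and $k$ are at most $\mu$.

\textbf{Minimum cuts.}
An $s$-$t$ cut in a directed network is a node set $S$ with $s \in S$ and $t \notin S$. Its weight is the total weight of the arcs leaving $S$. A minimum cut can be found combinatorially in strongly polynomial time, for example by push-relabel~\cite{gt}. With $N$ nodes, $M$ arcs, and polynomially bounded integer weights, it can be found with high probability in time $M^{1+o(1)}$~\cite{chen} or $\tilde{O}(M + N^{1.5})$~\cite{brand}. These two algorithms are the ones behind~\eqref{eq:old}. We rely on no other outside results.

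\section{A Simpler $(2-2/k)$-Approximation}
\label{sec:main}
This section defines a relaxation of \minecc{}, rounds it, and then solves it by a minimum cut.

\subsection{The set labeling relaxation}
Let $q = 2\lceil \log_2 k\rceil$. For each color $i$, write $i-1$ with $q/2$ bits and append the complements of these bits. The resulting string is the indicator vector of a set $P_i \subseteq [q]$, the \emph{codeword} of $i$. The codewords are distinct and all have size $q/2$, so \emph{no codeword contains another}.

A \emph{labeling} $L$ gives each node $u$ an arbitrary set $L(u) \subseteq [q]$. Each edge $e$ makes two demands:
\begin{align*}
\text{the \emph{lower demand}:}\quad & P_{\ell(e)} \subseteq L(u) \text{ for all } u \in e,\\
\text{the \emph{upper demand}:}\quad & L(u) \subseteq P_{\ell(e)} \text{ for all } u \in e.
\end{align*}
We pay $w(e)$ for each demand of $e$ that fails. If $D_p$ is the set of edges with exactly $p$ failed demands under $L$, the total payment is
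\[
F(L) = w(D_1) + 2w(D_2).
\]
Algorithm~\ref{alg:main} minimizes $F$ and reads a coloring off the labels.

\begin{algorithm}[ht]
\caption{\textsf{SetLabel-Flow}}
\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} An edge-colored hypergraph $H$ with weights $w$
\State \textbf{Output:} A node coloring $\lambda$
\State $L \gets$ a labeling that minimizes $F$ \Comment{one minimum cut; see Section~\ref{sec:cut}}
\State $i^* \gets$ a color $i$ that maximizes $w(D_1 \cap E_i)$
\State For each $u \in V$, set $\lambda(u) \gets i$ if $L(u) = P_i$, and $\lambda(u) \gets i^*$ if $L(u)$ is not a codeword
\State \Return $\lambda$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:round}
In Algorithm~\ref{alg:main}, $\cost(\lambda) \leq (1-\frac1k)F(L) \leq (2-\frac2k)\OPT$.
\end{theorem}
\begin{proof}
If $e \in D_0$, then all its nodes have label $P_{\ell(e)}$, so $e$ is satisfied. If $e \in D_1 \cap E_{i^*}$, then the label of each $u \in e$ contains or is contained in $P_{i^*}$. Such a label either equals $P_{i^*}$ or is not a codeword. In both cases $\lambda(u) = i^*$, so $e$ is again satisfied. Since $w(D_1 \cap E_{i^*}) \geq w(D_1)/k$ and $k \geq 2$,
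\[
\cost(\lambda) \leq \Big(1-\frac1k\Big)w(D_1) + w(D_2) \leq \Big(1-\frac1k\Big)F(L).
\]
Now take an optimal coloring and label each node by the codeword of its color. Both demands of every satisfied edge hold, so this labeling pays at most $2\,\OPT$. Hence $F(L) \leq 2\,\OPT$.
\end{proof}

\subsection{Reduction to a minimum cut}
\label{sec:cut}
A labeling is just a subset of $V \times [q]$, which we take to be the source side of a cut. We build the following network.
\begin{enumerate}
\item The nodes are $s$, $t$, the pairs $(u,j) \in V \times [q]$, and two nodes $\alpha_e, \beta_e$ for each edge $e$.
\item Each edge $e$ contributes the arcs $s \to \alpha_e$ and $\beta_e \to t$, both of weight $w(e)$.
\item For each $u \in e$ and $j \in [q]$, it contributes one more arc of weight $w(e)$. This arc is $\alpha_e \to (u,j)$ if $j \in P_{\ell(e)}$, and $(u,j) \to \beta_e$ otherwise.
\end{enumerate}
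A cut $S$ \emph{induces} the labeling $L(u) = \{j : (u,j) \in S\}$.

\begin{theorem}
\label{thm:cut}
For every labeling $L$, the lightest cut that induces $L$ has weight $F(L)$. In particular, a minimum cut induces a labeling that minimizes $F$.
\end{theorem}
\begin{proof}
The labeling fixes the side of every pair $(u,j)$. Each arc touches exactly one node of the form $\alpha_e$ or $\beta_e$, so these nodes can be placed independently. Placing $\alpha_e$ outside $S$ costs $w(e)$, while placing it inside costs $w(e)\sum_{u \in e}|P_{\ell(e)} \setminus L(u)|$. The smaller cost is $0$ if the lower demand of $e$ holds, and $w(e)$ otherwise. Placing $\beta_e$ inside $S$ costs $w(e)$, while placing it outside costs $w(e)\sum_{u \in e}|L(u) \setminus P_{\ell(e)}|$. The smaller cost is $0$ if the upper demand holds, and $w(e)$ otherwise. The sum over all edges is $F(L)$.
\end{proof}

\textbf{Runtime.}
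The network has $2 + 2|E| + q|V|$ nodes and $2|E| + q\mu$ arcs. Building it and checking all demands takes $O(q\mu)$ time. A label is decoded in $O(q)$ time by reading its first $q/2$ bits and comparing it with the corresponding codeword, if there is one. With Theorems~\ref{thm:round} and~\ref{thm:cut} and the cut algorithms of Section~\ref{sec:prelim}, this proves the main result.

\begin{theorem}
\label{thm:main}
Algorithm~\ref{alg:main} is a $(2-2/k)$-approximation for weighted \minecc{}. It consists of $O(\mu \log k)$ deterministic elementary steps and one minimum $s$-$t$ cut in a network with $O(|E| + |V|\log k)$ nodes and $O(\mu\log k)$ arcs, so it can be implemented purely combinatorially. For polynomially bounded integer weights, the flow algorithms of~\cite{chen} and~\cite{brand} give it runtimes of $\mu^{1+o(1)}$ and $\tilde{O}(\mu + (|E|+|V|)^{1.5})$, respectively.
\end{theorem}

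\section{Comparison with the Color-Pair Algorithm}
\label{sec:compare}
The proof is now complete. This section shows that two further features of the algorithm of Han and Veldt, its LP bound and the size of its network, are not lost.

\textbf{The vertex cover LP.}
Two edges form a \emph{bad pair} if they intersect and differ in color. The relaxation $\lpvc$ minimizes $\sum_e w(e)x_e$ over all $x \geq 0$ with $x_e + x_f \geq 1$ for every bad pair $(e,f)$. The cut in~\cite{hanveldt} yields a half-integral optimal solution of $\lpvc$, and a standard threshold argument shows that ours does too.

\begin{theorem}
\label{thm:lp}
Let $L$ minimize $F$, and set $x_e = p/2$ for $e \in D_p$. Then $x$ is optimal for $\lpvc$. Consequently, the cost of Algorithm~\ref{alg:main} is at most $2-2/k$ times the optimal value of $\lpvc$.
\end{theorem}
\begin{proof}
Let $(e,f)$ be a bad pair and $u \in e \cap f$. The lower demand of $e$ and the upper demand of $f$ cannot both hold, as that would give $P_{\ell(e)} \subseteq L(u) \subseteq P_{\ell(f)}$. The same is true with $e$ and $f$ exchanged. So $x$ is feasible, and its value is $F(L)/2$.

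Let $y$ be any feasible solution. Draw $\theta$ uniformly from $(0,1)$, and let $L_\theta(u)$ be the union of $P_{\ell(f)}$ over the edges $f \ni u$ with $y_f < \theta$. The lower demand of $e$ can fail only if $\theta \leq y_e$. Its upper demand can fail only if some bad pair $(e,f)$ has $y_f < \theta$, which forces $\theta > 1-y_e$. Each event has probability at most $y_e$, so $F(L) \leq \mathbb{E}[F(L_\theta)] \leq 2\sum_e w(e)y_e$. Thus $x$ is optimal, and the last claim follows from Theorem~\ref{thm:round}.
\end{proof}

\textbf{A network of linear size.}
Our network has $O(\mu\log k)$ arcs, and the one in~\cite{hanveldt} has $O(\mu + k^2|V|)$. Other codewords, arranged in chains as in Ishikawa's construction~\cite{ishikawa}, give $O(\mu)$.

Let $C(u)$ be the set of colors of the edges containing $u$, and let $d = |C(u)|$. Some optimal coloring gives every node $u$ a color in $C(u)$, so at $u$ our proofs need codewords only for these colors, and different nodes may use different codewords. At $u$, replace $[q]$ by the symbols $a_1,\dots,a_d,b_1,\dots,b_d$, and give the $j$th color of $C(u)$ the codeword
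\[
\{a_1,\dots,a_j\} \cup \{b_j,\dots,b_d\}.
\]
These sets are again distinct and of equal size. Add infinite-weight arcs $(u,a_{j+1}) \to (u,a_j)$ and $(u,b_j) \to (u,b_{j+1})$ for $1 \leq j < d$. They allow exactly those labels that consist of a prefix of the $a$'s and a suffix of the $b$'s, either of which may be empty. Every union of codewords is allowed, so the proofs of Theorems~\ref{thm:round} and~\ref{thm:lp} apply to a minimizer of $F$ among allowed labelings.

An allowed label contains the $j$th codeword exactly when it contains $a_j$ and $b_j$. It is contained in that codeword exactly when it omits $a_{j+1}$ and $b_{j-1}$, where these exist. In step~3 of the construction we therefore keep only the arcs for these at most four symbols, and the proof of Theorem~\ref{thm:cut} applies to allowed labelings. The network now has $2 + 2|E| + 2\sum_u |C(u)|$ nodes, the same number as in~\cite{hanveldt}, and at most $2|E| + 4\mu + 2\sum_u|C(u)| \leq 8\mu$ arcs.

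\section{Conclusions}
Once colors are written as incomparable sets, the two-color cut construction and one default color suffice for a $(2-2/k)$-approximation for \minecc{}. We have not implemented the algorithm, and it remains to be seen how the two networks described here compare in practice with the color-pair network of Han and Veldt.

\end{document}
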